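# Nonexistence of Stable Networks in Strategic Formation Models with Normalized Common Friends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Econometric models of strategic network formation treat the observed network as a solution of a system of threshold equations. We ask which network statistics allow the system to have one. Consider analytic functions of common friends and degrees under which some kind of adjacent link is always a complement. In this class, existence for all link costs is confined to the two known cases: strategic complementarity and an ordinal potential. The Jaccard index and the other scale-free indices in the class fall under neither. For the Jaccard index the failure is typical: a pairwise stable network exists with probability exponentially small in the number of agents $n$. In sparse spatial networks this holds for every nonzero interaction coefficient. In dense networks with any nondegenerate bounded heterogeneity, it holds for every nonzero coefficient below an explicit bound, although some network violates only $O(n)$ of the $\binom n2$ equations.

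## 1 Introduction

Recent work on strategic network formation draws conclusions about payoffs without solving for equilibrium. Gao, Li and Xu (2026) obtain identifying restrictions in a model with fixed effects and endogenous network statistics. Gao and Li (2026) obtain finite-sample inference in a companion model. Both allow any equilibrium selection, and both presume that there is an equilibrium to select. Both also name the Jaccard index, the share of two agents' combined friends whom they have in common, as a leading statistic. It is the statistic in the simulations of the first paper.

This paper asks whether the presumption can hold. Existence is known when links are strategic complements and when the game has a potential. The Jaccard index mixes complementarity with substitution, because a new link of $i$ raises her overlap with those who know the new friend and lowers it with those who do not.

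Two things make the question difficult. First, the effects of two adjacent dyads on each other never have opposite signs under the Jaccard index, so no two dyads play matching pennies. If similar agents have nearly equal indices, the game among their links is close to a potential game. Second, in a dense network each link moves a neighboring threshold by only $O(1/n)$, and no group of agents is isolated from the rest. One might expect a small counterexample to be washed out.

We prove three results.

1. **A characterization (Theorem 1).** Within a broad analytic class, the two known sufficient conditions for existence are also necessary. The key step turns an arbitrarily small difference in the rate at which two dyads trade off common friends against other friends into a finite game without equilibrium.

2. **Dense networks (Theorem 2).** Suppose interactions are weak enough for the limiting equilibrium equation to be a contraction. That equation then has a unique solution. Yet, if the trade-off is heterogeneous, the finite game has no stable network, except with exponentially small probability. For the Jaccard index, any nonconstant exogenous surplus supplies the heterogeneity.

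3. **Sparse networks (Theorem 3).** In a spatial model with bounded expected degree, the same conclusion holds for the Jaccard index at every nonzero coefficient.

### Related Literature

We use pairwise stability (Jackson and Wolinsky, 1996) with transfers (Bloch and Jackson, 2006). Jackson and Watts (2002) show by example that pairwise stable networks need not exist. Existence follows from potential functions (Jackson and Watts, 2001) or from complementarity (Hellmann, 2013). Miyauchi (2016) and Sheng (2020) use such conditions in econometric models. The sufficiency half of Theorem 1 is an instance of these arguments; the converse is our contribution. Converses of a similar kind are known for weighted congestion games (Harks and Klimm, 2012) and cost-sharing games (Gopalakrishnan, Marden and Wierman, 2014). In econometric terms the issue is coherency (Gourieroux, Laffont and Monfort, 1980; Tamer, 2003).

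The closest probabilistic result is due to Daskalakis, Dimakis and Mossel (2011). They show that bounded-degree graphical games with i.i.d. payoff tables have a pure equilibrium with exponentially small probability, by finding many disjoint local obstructions. We borrow that plan. Their obstruction is a matching pennies game, which is unavailable here. Moreover, each dyad in our dense model interacts with $2(n-2)$ others and has a single shock. Herings, Seel and Predtetchinski (2026) study the expected number of pairwise stable networks when utilities are drawn independently for every agent and every network, a model without the structure of a link formation equation.

Our elimination of dominated link decisions starts from the robust links of Leung (2019). Its analysis by deferred randomness follows the approach to random graph cores in Janson and Luczak (2007). The limiting equation is of the type used by Chatterjee and Diaconis (2013). We know of no earlier characterization of the kind in Theorem 1, and of no earlier proof that a standard econometric network specification almost never has a solution.

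Section 2 sets out the model. Section 3 studies existence for all link costs, and Section 4 studies random costs. Section 5 concludes. Proofs are in Appendix A.

## 2 Model and Assumptions

### 2.1 Model Setup

There are $n\ge3$ agents, and $N:=n-2$. A network $y$ is a symmetric binary matrix with zero diagonal. For $i\ne j$ let

$$x_{ij}(y):=\frac1N\sum_{k\ne i,j}\big(y_{ik}y_{jk},\ y_{ik},\ y_{jk}\big).$$

Its coordinates $(c,a,b)$ are the shares of common friends, friends of $i$ and friends of $j$. It lies in the tetrahedron $D$ on which the four *masses* $c$, $a-c$, $b-c$ and $1-a-b+c$ are nonnegative. The model is

$$Y_{ij}=\mathbf 1\big\{Z_{ij}'\beta+\psi(x_{ij}(Y))\ge A_i+A_j+\varepsilon_{ij}\big\}.\tag{1}$$

This is the model of Gao, Li and Xu (2026), with $\psi(x_{ij}(Y))$ in place of $X_{ij}'\gamma$. Throughout, $\psi:D\to\mathbb R$ is bounded, symmetric in $(a,b)$, and continuously differentiable on the interior $D^\circ$.

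Write $\mu_{ij}:=Z_{ij}'\beta-A_i-A_j$, and call $t_{ij}:=\varepsilon_{ij}-\mu_{ij}$ the *cost* of the link.

**Definition 1 (Stability).** Dyad $ij$ is *stable* at $y$ if $(2y_{ij}-1)\big(\psi(x_{ij}(y))-t_{ij}\big)\ge0$. A network is stable if all its dyads are.

Every solution of (1) is stable, and the converse holds apart from ties. The strategic effects are summarized by

$$\nu(x)=(p(x),q(x)):=\big(\psi_c(x)+\psi_a(x),\ \psi_a(x)\big),$$

where subscripts denote partial derivatives. To first order, a new link $ik$ changes the surplus of $ij$ by $p/N$ if $k$ is a friend of $j$, and by $q/N$ otherwise.

In the examples, $\gamma\neq0$ and $0/0:=0$.

**Example 1 (Jaccard Index).** Let $\psi=\gamma J$ with $J=c/(a+b-c)$. Then $\nu=\gamma(1,-J)/(a+b-c)$.

**Example 2 (Cosine Index).** Let $\psi=\gamma c/\sqrt{ab}$. Then $\nu=\gamma\big(1-\frac{c}{2a},-\frac{c}{2a}\big)/\sqrt{ab}$.

**Example 3 (Diminishing Returns with Congestion).** Let $\psi=h(c)-k(a+b)$, where $h$ is analytic on $[0,1]$, $h'>k>0$ and $h''<0$. Then $\nu=(h'(c)-k,\,-k)$.

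**Remark 1 (The Own Link).** We exclude the link $ij$ from its own index, as do Gao and Li (2026). Gao, Li and Xu (2026) count $i$ and $j$ in the Jaccard denominator when they are linked. For $\gamma>0$, this weakly lowers the index of present links and leaves that of absent links unchanged. Any solution of their version is thus stable in ours, and our nonexistence results for $\gamma>0$ apply to it too.

### 2.2 Assumptions

Section 3 treats costs as deterministic. Section 4 maintains the following.

**Assumption 1 (Sampling).** The types $\xi_i=(Z_i,A_i)$ are i.i.d. The shocks $\varepsilon_{ij}$, $i<j$, are i.i.d. and independent of the types. Their distribution function $F$ has a continuous, strictly positive density $f$.

A sequence of events holds *with overwhelming probability* (w.o.p.) if, for some $c_0>0$, its probability is at least $1-e^{-c_0n}$ for all large $n$.

## 3 Existence for All Link Costs

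### 3.1 Star-Based Obstructions

Freeze all links except those from one agent to $K$ others, which we call *spokes*. Let $H$ be the adjacency matrix among those $K$ agents. To first order, the spokes play the following *star game*. Player $j$ has a vector $\nu_j=(p_j,q_j)$ and a threshold $\tau_j$, and chooses $s_j\in\{0,1\}$. Her gain from choosing $1$ is $\Pi_j(s)-\tau_j$, where

$$\Pi_j(s):=\sum_{k\ne j}\big(p_jH_{jk}+q_j(1-H_{jk})\big)s_k.$$

An equilibrium is a profile with $(2s_j-1)(\Pi_j(s)-\tau_j)\ge0$ for all $j$. If all $\nu_j$ are positive multiples of one vector, the game has a weighted potential. The next lemma shows how little is needed to destroy existence.

**Definition 2 (Conflicting Pair).** Vectors $(u,v)$ in $\mathbb R^2$ form a *conflicting pair* if they are linearly independent, $u$ has a positive coordinate, and $v$ has both a positive and a negative coordinate.

**Lemma 1 (Star Obstruction).** *For every conflicting pair $(u,v)$ there are a star game with all $\nu_j\in\{u,v\}$ and a number $\eta>0$ such that:*

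*(i) for every $s$, some $j$ has $(2s_j-1)(\Pi_j(s)-\tau_j)\le-3\eta$;*

*(ii) for every $j$, $\ \min_s\Pi_j(s)+3\eta\le\tau_j\le\max_s\Pi_j(s)-3\eta$.*

The vectors $u$ and $v$ may be arbitrarily close. The construction has a small clique of $u$-players, who must act unanimously, and a large population of $v$-players. The links within the population are tuned so that its complementarities and substitutions nearly cancel, which makes it very responsive to the clique. Since $u$ and $v$ are not parallel, the response can be directed so that it always reverses the clique's incentive.

**Proposition 1 (Finite Obstruction).** *Suppose $(\nu(x),\nu(x'))$ is conflicting for two points $x,x'\in D^\circ$ with the same coordinate $a$. Then, for every large $n$, there is a nonempty open set of cost vectors at which no stable network exists.*

### 3.2 Characterization

**Theorem 1 (Statistics That Guarantee Existence).** *Let $\psi$ be real-analytic on $D^\circ$, with $\max(p,q)>0$ on $D^\circ$. Consider the conditions:*

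*(M) $p\ge0$ and $q\ge0$ on $D^\circ$;*

*(P) $\psi=h\big(c+g(a)+g(b)\big)$ on $D^\circ$, for some function $g$ and some strictly monotone $h$.*

*If neither holds, then for every large $n$ there is a nonempty open set of cost vectors at which no stable network exists. If either holds and $\psi$ is continuous on $D$, then a stable network exists for every $n$ and all costs.*

Call $\psi$ *scale-free* if $\psi(\omega x)=\psi(x)$ for all $x\in D$ and $0<\omega\le1$.

**Corollary 1 (Normalized Indices).** *No scale-free $\psi$ in the class of Theorem 1 satisfies (M) or (P). In particular, the negative conclusion of Theorem 1 holds for the Jaccard and cosine indices at every $\gamma\ne0$.*

Example 3 also fails, by Proposition 1. Under Assumption 1 every nonempty open set of costs has positive probability. In all three examples it is therefore impossible for (1) to hold almost surely when $n$ is large, whatever the covariates and fixed effects.

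## 4 Nonexistence in Large Networks

A failure on a set of tiny probability might be harmless. We now show that the probability tends to one.

### 4.1 Dense Networks

**Assumption 2 (Dense Network with Weak Interaction).** We have $\mu_{ij}=\mu(\xi_i,\xi_j)$ for a fixed, symmetric, measurable function $\mu$ with values in a bounded interval $[\underline\mu,\overline\mu]$. There are numbers

$$0<\pi_-<F(\underline\mu+\inf\psi),\qquad F(\overline\mu+\sup\psi)<\pi_+<1$$

with the following property. Let $D_0\subset D^\circ$ be the compact convex set on which

$$c\in[\pi_-^2,\pi_+^2],\qquad a-c,\ b-c\in[\pi_-(1-\pi_+),\ \pi_+(1-\pi_-)],$$
$$1-a-b+c\in[(1-\pi_+)^2,(1-\pi_-)^2].$$

Then

$$\kappa:=\max\big\{f(m+\psi(x))\,\|\nu(x)\|_\infty:\ m\in[\underline\mu,\overline\mu],\ x\in D_0\big\}<\tfrac12.$$

If $\psi=\gamma\phi$ for a fixed $\phi$, the inequality holds for all small $|\gamma|$.

For a symmetric measurable function $W$ with values in $[\pi_-,\pi_+]$, and an independent type $\zeta$, put

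$$x^W(\xi,\xi'):=\mathbb E_\zeta\big(W(\xi,\zeta)W(\xi',\zeta),\ W(\xi,\zeta),\ W(\xi',\zeta)\big)\in D_0.$$

The limiting equilibrium equation is

$$W=F\big(\mu+\psi(x^W)\big).\tag{2}$$

Its right side is a contraction in the supremum norm, with modulus $2\kappa$. Indeed, along a segment between two functions, the change in $W(\xi,\zeta)$ enters the derivative with coefficient $f\cdot(wp+(1-w)q)$, where $w=W(\xi',\zeta)\in[0,1]$. The change in $W(\xi',\zeta)$ enters symmetrically. From now on $W$ denotes the unique solution of (2).

**Assumption 3 (Heterogeneous Trade-offs).** For independent types $\xi,\xi',\xi''$, the pair $\big(\nu(x^W(\xi,\xi')),\ \nu(x^W(\xi,\xi''))\big)$ is conflicting with positive probability.

**Theorem 2 (Dense Networks).** *Suppose Assumptions 1 and 2 hold.*

*(a) There is a constant $R$ such that, w.o.p., some network has at most $Rn$ unstable dyads.*

*(b) If Assumption 3 also holds, then w.o.p. no stable network exists.*

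The proof eliminates dominated link decisions until only $O(n)$ dyads are undecided. The elimination is arranged so that the undecided shocks remain conditionally independent and uniform on known intervals. The undecided graph contains order $n$ disjoint stars with the pattern required by Lemma 1. The effect of one link and the width of these intervals are both of order $1/n$. Each star therefore has a chance, bounded away from zero, of being cut off from the other undecided dyads and having no equilibrium.

Assumption 3 concerns an endogenous object, but in the examples it reduces to a primitive condition.

**Corollary 2 (Any Heterogeneity Suffices).** *In Examples 1–3, suppose Assumptions 1 and 2 hold and $\mu(\xi,\xi')$ is not almost surely constant. Then w.o.p. no stable network exists. For the Jaccard index with $\mu$ fixed and bounded, Assumption 2 holds whenever*

$$|\gamma|\sup f<\tfrac12\,\pi(2-\pi),\qquad \pi:=F\big(\underline\mu+\min(\gamma,0)\big).$$

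For instance, with standard logistic shocks and $\mu\ge0$, the range $0<\gamma<3/2$ is covered. At $\gamma=0$ a stable network always exists, so the limiting probability of existence jumps from one to zero as $\gamma$ leaves the origin.

**Remark 2 (What Survives).** The tetrad inequalities of Gao, Li and Xu (2026) rest on an implication that holds at every tetrad whose four dyads satisfy (1). At the networks in Theorem 2(a), these are all but an $O(1/n)$ share of tetrads. In the dense regime the implication thus remains usable if exact stability is replaced by stability of all but $O(n)$ dyads.

### 4.2 Sparse Networks

We now use a spatial scaling as in Leung (2019), under which expected degrees are bounded.

**Assumption 4 (Sparse Spatial Network).** The type $\xi_i$ includes a position $\Xi_i$, uniform on $[0,1]^d$. The shocks are standard logistic. For fixed $\beta_1>0$ and $C<\infty$,

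$$\big|\mu_{ij}+\beta_1n^{1/d}\|\Xi_i-\Xi_j\|\big|\le C.$$

**Theorem 3 (Sparse Networks).** *Suppose Assumptions 1 and 4 hold, and $\psi$ is a scale-free function in the class of Theorem 1. Then w.o.p. no stable network exists. This covers the Jaccard and cosine indices at every $\gamma\ne0$.*

**Remark 3 (Scope).** The results are asymptotic. The star in Lemma 1 can be large and the exponent $c_0$ very small, so we make no claim about a given sample size. Theorem 2 does not cover strong interaction or unbounded fixed effects. For the simulation design of Gao, Li and Xu (2026), which has Gaussian fixed effects and $\gamma=4$, we obtain only a positive probability of nonexistence for large $n$. Theorem 1 does not classify statistics with $p,q\le0$ at some interior point.

## 5 Conclusion

In the class studied here, a statistic guarantees a stable network only if it makes links complements or is a monotone transformation of common friends plus separable degree terms. Dividing common friends by a measure of neighborhood size, as the Jaccard and cosine indices do, violates both conditions. In the two large-network regimes we consider, the resulting model almost never has a solution. Applied work with such indices needs a weaker solution concept, and Theorem 2(a) shows that a slight weakening suffices in the dense case. Whether strong interaction can restore exact existence in dense networks is left open.

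## Appendix A Proofs

Besides the Hoeffding and Chernoff bounds, we use two published inequalities.

*Bounded differences* (McDiarmid, 1989). If a function of independent variables changes by at most $d_k$ when the $k$th variable is changed, then it falls below its mean by $z>0$ with probability at most $\exp(-2z^2/\sum_kd_k^2)$.

*Generalized Hölder inequality* (Finner, 1992). If events $Q_1,\dots,Q_m$ are determined by independent variables, each of which enters at most two of the events, then

$$\mathbb P(\text{no }Q_l\text{ occurs})\le\prod_l\big(1-\mathbb P(Q_l)\big)^{1/2}.\tag{3}$$

### A.1 Proof of Lemma 1

Swapping the coordinates of both vectors and complementing $H$ leaves the game unchanged. We may thus assume $u_1>0$.

*Step 1: Construction.* By linear independence there is $w\in\mathbb R^2$ with $u^\top w=1$ and $v^\top w=-1$. Let $M=\omega(ww^\top+\delta I)$. Take $\delta>0$ small enough that $u^\top Mv<0$. Then take $\omega$ so large that

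$$\Delta:=-u_1-u^\top Mv>0$$

and that all entries of the positive definite matrix $B:=M^{-1}$ are smaller in absolute value than $\min(|v_1|,|v_2|)$. Since $v_1v_2<0$, there are $\rho_{gg'}=\rho_{g'g}\in(0,1)$ with

$$\rho_{gg'}v_1+(1-\rho_{gg'})v_2=-B_{gg'},\qquad g,g'\in\{1,2\}.$$

Let $m^0=(\frac12,\frac12)^\top$. Fix a rational $\alpha>0$ such that $m^1:=m^0+\alpha Mv\in[0,1]^2$, and let $L$ be a large integer with $\alpha L$ an integer.

Take two groups $V_1,V_2$, each of $L$ players with vector $v$, and a group $V_0$ of $\alpha L$ players with vector $u$. Make $V_0$ a clique, joined to all of $V_1$ and none of $V_2$. For $j\in V_g$ and $k\in V_{g'}$, with $g,g'\in\{1,2\}$, put

$$E_{jk}:=\big(v_1H_{jk}+v_2(1-H_{jk})\big)\mathbf 1\{j\ne k\}+B_{gg'}.$$

Choose the links inside $V_1\cup V_2$ so that

$$|z^\top Es|\le C_1L^{3/2}\quad\text{for all }z\in[-1,1]^{2L},\ s\in\{0,1\}^{2L},\tag{4}$$

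with $C_1$ independent of $L$. Independent links with probabilities $\rho_{gg'}$ achieve this with positive probability. Indeed, the off-diagonal entries of $E$ are then bounded and centered, and the diagonal contributes $O(L)$. Hoeffding's inequality and a union bound over the $2^{4L}$ extreme pairs $(z,s)$ give (4).

Set $\tau_j=-L(Bm^0)_g$ for $j\in V_g$, $g=1,2$. Set $\tau_j=L(u^\top m^0-\alpha\Delta/2)$ for $j\in V_0$.

*Step 2: There is no equilibrium.* Suppose $s$ is one. If $j,k\in V_0$ had $s_j=1$ and $s_k=0$, then $\Pi_k(s)=\Pi_j(s)+u_1>\tau_k$, a contradiction. So all of $V_0$ takes one action $\sigma\in\{0,1\}$.

Let $m_g$ be the share of $V_g$ choosing $1$, and let $m=(m_1,m_2)^\top$. For $j\in V_g$, $g=1,2$,

$$\Pi_j(s)-\tau_j=-L\big(B(m-m^\sigma)\big)_g+(Es)_j,$$

where $E$ acts on the coordinates in $V_1\cup V_2$. Since $m^\sigma_g\in[0,1]$, equilibrium implies $(s_j-m_g^\sigma)(\Pi_j(s)-\tau_j)\ge0$. Summing over $V_1\cup V_2$ and using (4) gives

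$$L^2(m-m^\sigma)^\top B(m-m^\sigma)\le C_1L^{3/2}.$$

Hence $m=m^\sigma+O(L^{-1/4})$. For $j\in V_0$ it follows that

$$\Pi_j(s)-\tau_j=u_1(\alpha L-1)\sigma+Lu^\top m-\tau_j=\alpha L\Big[\Delta\big(\tfrac12-\sigma\big)+O(L^{-1/4})\Big].$$

For large $L$ this is positive if $\sigma=0$ and negative if $\sigma=1$, a contradiction.

*Step 3: Margins.* Among star games with vectors in $\{u,v\}$ and no equilibrium, take one with the fewest players. Suppose $\tau_j\le\min_s\Pi_j(s)$ or $\tau_j\ge\max_s\Pi_j(s)$. Then one action of $j$ is always a best response. Fixing it leaves a smaller star game with shifted thresholds, which has an equilibrium by minimality. That equilibrium extends to the full game, a contradiction.

So each $\tau_j$ is strictly inside the range of $\Pi_j$. As there are finitely many profiles, (i) and (ii) hold for small $\eta$. ∎

### A.2 Proof of Proposition 1

Take the game from Lemma 1. Let $x_j=(c_j,a,b_j)\in\{x,x'\}$ satisfy $\nu(x_j)=\nu_j$. Label a center $0$ and leaves $1,\dots,K$.

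Build a network $y^0$ with no spokes and with the graph $H$ on the leaves. Link the center to $\lfloor aN\rfloor$ of the remaining agents. Link leaf $j$ to $\lfloor c_jN\rfloor$ of those agents and to $\lfloor(b_j-c_j)N\rfloor$ of the other remaining agents. This is possible for large $n$ because $x_j\in D^\circ$, and $x_{0j}(y^0)\to x_j$.

Give the links of $y^0$ costs below $\inf\psi$. Give all other dyads, except the spokes, costs above $\sup\psi$. A stable network must then equal $y^s$ for some $s\in\{0,1\}^K$, where $y^s$ is $y^0$ with spokes $s$ added. We have

$$x_{0j}(y^s)=x_{0j}(y^0)+\frac1N\sum_{k\ne j}s_k\,(H_{jk},1,0).\tag{5}$$

Therefore $N\big[\psi(x_{0j}(y^s))-\psi(x_{0j}(y^0))\big]\to\Pi_j(s)$. Let each $t_{0j}$ lie strictly within $\eta/N$ of $\psi(x_{0j}(y^0))+\tau_j/N$. For large $n$, Lemma 1(i) gives an unstable spoke at every $y^s$. All conditions imposed on the costs are open. ∎

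### A.3 Proof of Theorem 1 and Corollary 1

*Necessity.* A *slice* is a set of points of $D^\circ$ with a given value of $a$. By Proposition 1, it suffices to derive (P) when (M) fails and no slice contains a conflicting pair.

Since (M) fails and $\max(p,q)>0$, the open set on which $pq<0$ is nonempty. Consider the analytic function

$$\det\big(\nu(c,a,b),\ \nu(c',a,b')\big)$$

on the open convex set of $(a,c,b,c',b')$ for which both points are in $D^\circ$. It vanishes whenever $pq<0$ at the second point, so it vanishes identically. Thus, on each slice, the nonzero vectors $(\psi_c,\psi_a)=(p-q,q)$ are collinear.

Suppose $\psi_c$ vanishes at a point of the slice $a=a^*$. Then it vanishes on that whole slice. By symmetry it vanishes at $(aa^*,a,a^*)$ for every $a\in(0,1)$, and so on every slice. This gives $p\equiv q$, a contradiction.

Hence $\psi_c$ has a constant nonzero sign, and $\psi_a/\psi_c=g'(a)$ for an analytic $g$ on $(0,1)$. By symmetry, $\psi_b/\psi_c=g'(b)$. Put $S:=c+g(a)+g(b)$. In the coordinates $(S,a,b)$, the derivatives of $\psi$ in $a$ and $b$ vanish. So near each $x\in D^\circ$ we have $\psi=h_x\circ S$, with $h_x$ analytic on an open interval containing $S(x)$.

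Let $h$ be the analytic continuation of one $h_x$ to a maximal open interval. Let $O$ be the nonempty open set of points near which $\psi=h\circ S$. Take $x\in D^\circ$ in the closure of $O$. As $S$ is an open map, $h_x$ and $h$ agree on an open interval, and so on the intersection of their domains. By maximality, $h$ extends $h_x$, and $x\in O$. By connectedness, $O=D^\circ$. Finally $h'(S)=\psi_c$ has constant sign, which proves (P).

*Sufficiency.* For $\delta\in(0,1)$ let $\psi^\delta(x):=\psi\big((1-\delta)x+\delta(\frac14,\frac12,\frac12)\big)$, whose argument is always in $D^\circ$. There are finitely many networks, and stability is a closed condition. By continuity of $\psi$, it suffices to find a stable network for each $\psi^\delta$.

Under (M), adding a link never lowers any $\psi^\delta(x_{ij}(y))$. Tarski's fixed point theorem then gives a stable network.

Under (P), $\psi^\delta=h\circ S^\delta$, where $S^\delta=(1-\delta)c+g_\delta(a)+g_\delta(b)$ for a function $g_\delta$ on $[0,1]$. Let $\sigma=1$ if $h$ is increasing and $\sigma=-1$ otherwise. Choose $t'_{ij}$ so that, on the finitely many possible values of $x_{ij}$, the quantity $\sigma S^\delta-t'_{ij}$ is positive when $\psi^\delta\ge t_{ij}$ and negative otherwise. Adding link $ij$ changes the function

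$$\sigma\Big[\frac{1-\delta}{N}\,\#\{\text{triangles of }y\}+\sum_i\ \sum_{0\le l<\deg_y(i)}g_\delta(l/N)\Big]-\sum_{i<j}t'_{ij}y_{ij}$$

by $\sigma S^\delta(x_{ij}(y))-t'_{ij}$. Any maximizer is stable.

*Corollary 1.* If $\psi$ is scale-free, Euler's identity gives

$$0=c\,p(c,a,b)+(a-c)\,q(c,a,b)+b\,q(c,b,a).$$

Under (M) the right side is positive, because $\max(p,q)>0$. Under (P), for $0<\omega<1$ we would have

$$(1-\omega)c=g(\omega a)+g(\omega b)-g(a)-g(b)$$

for an interval of values of $c$ with $(a,b)$ fixed. Both are impossible. ∎

### A.4 Proof of Theorem 2

Fix $\kappa<\kappa_1<\lambda<\frac12$ and $\vartheta\in(2\lambda,1)$. Let $D_1\subset D^\circ$ be a compact convex neighborhood of $D_0$, symmetric in $(a,b)$, on which $f(m+\psi)\|\nu\|_\infty\le\kappa_1$ for all $m\in[\underline\mu,\overline\mu]$.

For a dyad $e=ij$ write $W_e=W(\xi_i,\xi_j)$ and $x^W_{ij}=x^W(\xi_i,\xi_j)$, and set

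$$U_e:=F(\varepsilon_e),\qquad P_e(y):=F\big(\mu_e+\psi(x_e(y))\big).$$

The $U_e$ are i.i.d. uniform on $[0,1]$. Dyad $e$ is stable at $y$ exactly when $(2y_e-1)(P_e(y)-U_e)\ge0$.

Let $I=(I_e)$ be a family of closed intervals. Call $e$ *undecided* if $U_e\in I_e$. The *box* $\mathcal B(I)$ is the set of networks with $y_e=1$ whenever $U_e$ is below $I_e$, and $y_e=0$ whenever $U_e$ is above $I_e$. Call $I$ *valid* if

- every stable network lies in $\mathcal B(I)$, and
- $P_e(y)\in I_e$ for all $e$ and all $y\in\mathcal B(I)$.

Two facts are immediate. If $I$ is valid, every network in its box is stable at every decided dyad. If $I$ is valid and $P_e(y)\in I'_e\subset I_e$ for all $e$ and all $y\in\mathcal B(I)$, then $I'$ is valid.

**Step 1: Reduction to short intervals.** For $0<\ell\le1$ let

$$I_e(\ell):=[W_e-\ell,W_e+\ell]\cap[\pi_-,\pi_+].$$

The family $I(1)$ is valid. We claim that, for each fixed $\ell$, w.o.p. all $y\in\mathcal B(I(\ell))$ and all $i\neq j$ satisfy

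$$x_{ij}(y)\in D_1,\qquad\|x_{ij}(y)-x_{ij}^W\|_\infty\le3\ell,\qquad|P_{ij}(y)-W_{ij}|\le2\lambda\ell.\tag{6}$$

Split $I_e(\ell)$ at $W_e$ into a lower and an upper part, each of length at most $\ell$. Label $e$ according to whether $U_e$ is below the interval, in its lower part, in its upper part, or above it. Given $\xi_i$ and $\xi_j$, the label pairs of $(ik,jk)$ are i.i.d. over $k\ne i,j$. Fix $\delta>0$. By Hoeffding's inequality, w.o.p. all sixteen empirical frequencies are within $\delta$ of their conditional probabilities, for all $i,j$. We work on this event, and choose $\delta$ small at the end.

Let $y$ be in the box. The share of common friends of $i$ and $j$ is at least the frequency with which both $U_{ik}$ and $U_{jk}$ are below their intervals. It is at most the frequency with which neither is above. So it lies in $[\pi_-^2,\pi_+^2]$ up to $O(\delta)$. The other three masses are bounded in the same way, which gives $x_{ij}(y)\in D_1$.

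Let $y^*_e:=\mathbf 1\{U_e\le W_e\}$. Then $x_{ij}(y^*)=x^W_{ij}+O(\delta)$, and so $P_{ij}(y^*)=W_{ij}+O(\delta)$ by (2). Relative to $y^*$, a link can be added only if its shock is in an upper part, and removed only if it is in a lower part. Each coordinate of $x_{ij}$ therefore moves by at most $2\ell+O(\delta)$. This gives the second bound in (6).

For the third bound, the mean value theorem gives

$$P_{ij}(y)-P_{ij}(y^*)=\frac1N\sum_{k\neq i,j}\big[\Gamma(y_{ik},y_{jk})-\Gamma(y^*_{ik},y^*_{jk})\big],$$

where $\Gamma(s,s')=f(\mu_{ij}+\psi)\,(\psi_css'+\psi_as+\psi_bs')$, with $\psi$ and its derivatives evaluated at a point of $D_1$. Changing one binary argument changes $\Gamma$ by at most $\kappa_1$.

For each $k$, let $(\hat s_k,\hat s'_k)$ maximize $\Gamma$ over the values that the box allows for $(y_{ik},y_{jk})$. Choose it by a rule that depends only on whether each of $U_{ik},U_{jk}$ is below, inside or above its interval. The last display is then at most

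$$\frac{\kappa_1}{N}\sum_{k\neq i,j}\big[\mathbf 1\{\hat s_k\ne y^*_{ik}\}+\mathbf 1\{\hat s'_k\ne y^*_{jk}\}\big].$$

Consider any such rule. Given the types and $U_{jk}$, the event $\hat s_k\ne y^*_{ik}$ confines $U_{ik}$ to one specified part of its interval, so it has probability at most $\ell$. This event is a union of label pairs, so its frequency is at most $\ell+O(\delta)$, whatever the rule. The other indicator is symmetric. The sum is thus at most $2\kappa_1\ell+O(\delta)$. Minimizing $\Gamma$ gives the matching lower bound. As $\kappa_1<\lambda$, this proves (6).

Apply (6) successively at $\ell=1,2\lambda,(2\lambda)^2,\dots$, finitely many times. For any fixed power $\ell$ of $2\lambda$, the family $I(\ell)$ is then valid w.o.p.

Fix such an $\ell$, small enough that $I_e(\ell)=[W_e-\ell,W_e+\ell]$ for all types. Step 3 imposes one more upper bound on $\ell$. Let $G^0$ be the graph of undecided dyads. Each dyad is in $G^0$ independently with probability $2\ell$. Since $\vartheta/\lambda>2$, w.o.p.

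$$\max_i\deg_{G^0}(i)\le\vartheta\ell N/\lambda.\tag{7}$$

Let $\mathcal F_0$ be generated by the types, $G^0$, and the $U_e$ with $e\notin G^0$. The bounds (6) at the scales used, and (7), define an $\mathcal F_0$-measurable event. We work on it from now on.

**Step 2: Reduction to a sparse undecided graph.** Fix an integer $R\ge1/\lambda$ and start from $I^0=I(\ell)$. Given a valid family $I^t$ with undecided graph $G^t\subset G^0$, put

$$r_i^t:=\max\big(R,\deg_{G^t}(i)\big).$$

Changing one link at $i$ or $j$ within the box moves $P_{ij}$ by at most $\kappa_1/N$, and other links have no effect. Hence

$$\max_{\mathcal B(I^t)}P_{ij}-\min_{\mathcal B(I^t)}P_{ij}\le\kappa_1(r_i^t+r_j^t)/N.\tag{8}$$

For $ij\in G^t$, choose by a fixed measurable rule an interval $I_{ij}^{t+1}\subset I^t_{ij}$ that contains this range and has length exactly $\lambda(r^t_i+r^t_j)/N$. The length does not exceed $|I^t_{ij}|$. For $t=0$ and large $n$ this follows from (7), and for $t\geq1$ from $r^t\le r^{t-1}$. Leave the other intervals unchanged. The new family is valid.

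Reveal the shocks that fall outside their new intervals, and repeat until $G^{t+1}=G^t$. Denote the final objects by $I$, $G$ and $r$. Then $r_i=\max(R,\deg_G(i))$, and

$$|I_{ij}|=\lambda(r_i+r_j)/N\qquad\text{for }ij\in G.\tag{9}$$

Each interval is chosen from revealed information. By induction, given the history, the undecided $U_e$ are independent and uniform on their current intervals.

We can therefore generate the shocks as follows, without changing their law. Given $\mathcal F_0$, draw independent $V_e$, $e\in G^0$, uniform on $[0,2\ell]$. In round $t$, keep $e\in G^t$ undecided if $V_e\le|I_e^{t+1}|$. Otherwise draw $U_e$ uniformly from $I_e^t\setminus I_e^{t+1}$. At the end, draw $U_e$ uniformly from $I_e$ for $e\in G$. All draws of the $U_e$ use fresh randomness. The survival probability in each round is $|I_e^{t+1}|/|I_e^t|$, as required. In this construction,

$$G=\big\{ij\in G^0:\ V_{ij}\le\lambda(r_i+r_j)/N\big\}.\tag{10}$$

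We claim that for each $\alpha\in(0,1)$ and all sufficiently large fixed $R$, w.o.p.

$$\sum_{i:\,r_i>R}r_i<\alpha Rn.\tag{11}$$

Fix integers $\rho_i\ge R$. Let $S=\{i:\rho_i>R\}$ and $s=\sum_{i\in S}\rho_i$, and put

$$T:=\sum_{i\in S}\#\big\{j:\ ij\in G^0,\ V_{ij}\le\lambda(\rho_i+\rho_j)/N\big\}.$$

If $r=\rho$, then $T=s$ by (10).

Over ordered pairs $(i,j)$ with $i\in S$ and $ij\in G^0$, the sum of $\rho_j$ is at most the sum of $\rho_i$. Indeed, the terms with $j\in S$ match by symmetry, and $\rho_j<\rho_i$ in the others. So (7) gives

$$\mathbb E[T\mid\mathcal F_0]\le\frac{\lambda}{2\ell N}\cdot2s\cdot\frac{\vartheta\ell N}{\lambda}=\vartheta s.$$

Given $\mathcal F_0$, $T$ is a sum of independent variables in $[0,2]$. Chernoff's bound gives $\mathbb P(T\ge s\mid\mathcal F_0)\le e^{-c_1s}$, where $c_1=(\vartheta-1-\log\vartheta)/2>0$.

Since $|S|\le s/R$, the number of vectors $\rho$ with a given $s$ is at most

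$$2^n\max_{b\le s/R}\binom sb\le2^n\exp\big(s\log(eR)/R\big).$$

For large $R$, a union bound over $s\ge\alpha Rn$ gives a total probability of at most $e^{-n}$. This proves (11).

By (11), fewer than $\alpha n$ agents have $r_i>R$, and $G$ has at most $Rn$ edges. Any network in the final box is stable outside $G$. This proves part (a).

**Step 3: Many disjoint stars.** Conflicting pairs form an open set. By Assumption 3, some conflicting pair $(u,v)$ lies in the support of the random pair defined there. Take $K$, $H$, $\nu_k$, $\tau_k$ and $\eta$ from Lemma 1.

Let $f_{\min}>0$ be the minimum of $f$ on $[\underline\mu+\inf\psi,\ \overline\mu+\sup\psi]$. By uniform continuity, we can choose $\ell$ in Step 1 so small that

$$\Big\|\frac{f(m+\psi(\tilde x))}{f(m+\psi(x))}\,\nu(\tilde x)-\nu(x)\Big\|_\infty\le\frac{\eta}{2K}\tag{12}$$

for all $m\in[\underline\mu,\overline\mu]$ and all $x,\tilde x\in D_1$ with $\|\tilde x-x\|_\infty\le3\ell$.

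Call a tuple of distinct agents $(i;j_1,\dots,j_K)$ a *candidate* if:

- $\|\nu(x^W_{ij_k})-\nu_k\|_\infty<\eta/(2K)$ for all $k$;
- all spokes $ij_k$ belong to $G^0$;
- for $k\neq l$, $U_{j_kj_l}<\pi_-$ when $H_{kl}=1$, and $U_{j_kj_l}>\pi_+$ when $H_{kl}=0$.

This property is $\mathcal F_0$-measurable. Given $\xi_i$, the conditions in the first item are independent. By the choice of $(u,v)$, their conditional probabilities are all positive for a set of $\xi_i$ of positive measure. Given the types, the other conditions have a fixed positive probability. So a tuple is a candidate with a positive probability that does not depend on $n$.

Changing one type affects $O(n^K)$ tuples, and changing one shock affects $O(n^{K-1})$. By bounded differences, w.o.p. there are at least $c_2n^{K+1}$ candidates, for some $c_2>0$. We work on this event too.

Let $G_*:=\{e\in G^0:V_e\le2\ell/N\}$. Given $\mathcal F_0$, it retains each edge of $G^0$ independently with probability $1/N$. By (10) and $R\ge1/\lambda$, we have $G_*\subset G$.

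The spokes of a given candidate form a connected component of $G_*$ with conditional probability at least $N^{-K}(1-1/N)^{(K+1)n}$. A component arises from at most $(K+1)!$ tuples. Let $M_*$ be the largest number of candidates that share no agent and have all spokes in $G_*$. Then $\mathbb E[M_*\mid\mathcal F_0]\ge3\alpha n$ for some $\alpha\in(0,1)$ that does not depend on $R$.

Changing the variables $(V_{ij})_{j>i}$ for one $i$ changes $M_*$ by at most one. By bounded differences, $M_*\ge2\alpha n$ w.o.p. Choose $R$ so that (11) holds for this $\alpha$. Then w.o.p. there are at least $\alpha n$ disjoint candidates with all spokes in $G$ and with $r_i=R$ for all their agents.

**Step 4: Some star has no equilibrium.** Condition on $\mathcal F_0$, the $V_e$ and the history of Step 2. Only the $U_e$ with $e\in G$ remain random, and they are independent and uniform on the $I_e$. Fix one of the candidates just found, and label its center $0$ and its leaves $1,\dots,K$.

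A *side dyad* is an edge of $G$ that meets the candidate and is not one of its spokes. There are at most $(K+1)R$ side dyads. Let $Q'$ be the event that, for each side dyad $e$,

$$U_e\notin\Big[\min_{\mathcal B(I)}P_e,\ \max_{\mathcal B(I)}P_e\Big].$$

By (8) and (9), its probability is at least $(1-\kappa_1/\lambda)^{(K+1)R}$.

On $Q'$, the status of each side dyad in any stable network is determined by its own shock. For $s\in\{0,1\}^K$, let $y^s$ be the network in $\mathcal B(I)$ with these values on the side dyads, spokes $s$, and all other edges of $G$ absent. A stable network $y$ with spokes $s$ agrees with $y^s$ on all dyads that meet the candidate. Hence $P_{0j}(y)=P_{0j}(y^s)$ for every leaf $j$.

Every network in the box induces $H$ on the leaves, so (5) holds. Put $f_j:=f(\mu_{0j}+\psi(x^W_{0j}))$. The mean value theorem, (6), (12) and the definition of a candidate give

$$\Big|\frac{N}{f_j}\big[P_{0j}(y^s)-P_{0j}(y^0)\big]-\Pi_j(s)\Big|\le\eta\qquad\text{for all }j,s.\tag{13}$$

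Let $Q$ be the event that $Q'$ occurs and that

$$\Big|\frac{N}{f_j}\big[U_{0j}-P_{0j}(y^0)\big]-\tau_j\Big|\le\eta\qquad\text{for }j=1,\dots,K.\tag{14}$$

On $Q$, (13), (14) and Lemma 1(i) show that every $s$ leaves some spoke unstable. So on $Q$ there is no stable network.

By (13) and Lemma 1(ii), the window for $U_{0j}$ in (14) lies between the smallest and largest values of $P_{0j}(y^s)$. By validity it is contained in $I_{0j}$. Its length is $2\eta f_j/N$, while $|I_{0j}|=2\lambda R/N$. Since $y^0$ does not depend on the shocks of the spokes, the conditional probability of $Q$ is at least

$$c_3:=\Big(1-\frac{\kappa_1}{\lambda}\Big)^{(K+1)R}\Big(\frac{\eta f_{\min}}{\lambda R}\Big)^K>0.$$

The event $Q$ depends only on shocks of dyads that meet its candidate, and a dyad meets at most two disjoint candidates. By (3), the conditional probability that a stable network exists is at most $(1-c_3)^{\alpha n/2}$. This proves part (b). ∎

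### A.5 Proof of Corollary 2

Write $x^W(\xi,\xi')=\big(c(\xi,\xi'),d(\xi),d(\xi')\big)$. In all three examples $pq<0$ on $D^\circ$. If Assumption 3 fails, the ratio $q/p$ at $x^W(\xi,\xi')$ is therefore almost surely a function of $\xi$ alone.

In Example 1 this ratio is $-J$. Being symmetric in $(\xi,\xi')$, it must be constant, and so $c=\frac{J}{1+J}\big(d(\xi)+d(\xi')\big)$. In Examples 2 and 3, $c(\xi,\xi')$ is a function of $\xi$ alone, and is constant by symmetry.

In each case $c(\xi,\xi')=k(\xi)+k(\xi')$ almost surely, for a bounded function $k$. For every square-integrable $g$ with mean zero,

$$\mathbb E_\zeta\Big[\big(\mathbb E_\xi\, g(\xi)W(\xi,\zeta)\big)^2\Big]=\mathbb E\big[g(\xi)g(\xi')c(\xi,\xi')\big]=0.$$

The integral operator with kernel $W$ thus annihilates all mean-zero functions. So $W(\xi,\zeta)$ is almost surely a function of $\zeta$ alone, and by symmetry it is constant. Then $x^W$ is constant, and by (2) so is $\mu$. This contradiction establishes Assumption 3, and Theorem 2(b) applies.

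For the Jaccard index, $\|\nu\|_\infty=|\gamma|/(a+b-c)$, and $a+b-c\ge\pi_-(2-\pi_-)$ on $D_0$. Taking $\pi_-$ close to $\pi$ gives $\kappa<\frac12$ under the stated bound. ∎

### A.6 Proof of Theorem 3

By Theorem 1 and Corollary 1, there are an integer $m$ and a nonempty open set $O$ of cost vectors on $m$ agents at which no stable network exists.

Divide $[0,1]^d$ into $\lfloor n^{1/d}\rfloor^d$ equal cubes. The number of agents in a given cube converges in law to a Poisson variable with mean one. Moving one agent changes the number of cubes with at least $m$ agents by at most one. By bounded differences, w.o.p. there are at least $2\alpha n$ such cubes, for some $\alpha>0$.

For a cube $\mathcal C$ put

$$\Lambda_{\mathcal C}:=\sum_{k=1}^n\exp\big(-\beta_1n^{1/d}\operatorname{dist}(\Xi_k,\mathcal C)\big).$$

The cubes have side at least $n^{-1/d}$, so each agent contributes a bounded amount to $\sum_{\mathcal C}\Lambda_{\mathcal C}$. That sum is thus at most $C_2n$ for a constant $C_2$. Consequently, at least $\alpha n$ of the cubes found above have $\Lambda_{\mathcal C}\le C_2/\alpha$. Condition on the types, and select a group of $m$ agents in each of these cubes.

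For a group, let $Q$ be the event that its internal costs lie in $O$ and that all costs between the group and other agents exceed $\sup\psi$. The internal $\mu_{ij}$ are bounded uniformly in $n$, so the first requirement has probability bounded away from zero. The second is independent of the first. Since $1-F(z)=(1+e^z)^{-1}\ge\exp(-e^z)$, its probability is at least

$$\exp\big(-m\,e^{C+\sup\psi}\,C_2/\alpha\big).$$

Hence $Q$ has conditional probability at least some $c_4>0$ that does not depend on $n$.

On $Q$, a stable network has no links leaving the group. The statistics of dyads inside the group are then $(m-2)/(n-2)$ times those of the $m$-agent game. Because $\psi$ is scale-free, the network restricts to a stable network of that game, which is impossible. Each shock enters at most two of the events $Q$. By (3), the conditional probability that a stable network exists is at most $(1-c_4)^{\alpha n/2}$. ∎
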